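# Sharp Moment Conditions for Hardened Balancing and Weighted Quasi-Optimality in Spectral Cut-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral cut-off for a solution with independent centered Gaussian coefficients. The normalized noise coefficients are i.i.d. with finite variance. Suppose that the variance of the $n$-th regularized solution grows like $n^b$, $b>1$. Then the hardened balancing principle with unrestricted look-ahead has finite mean squared error if and only if the noise has a finite moment of order $2+4b/(b+2)$. Under this condition it is order optimal for power-law priors, and it is order optimal for all decreasing priors exactly when $b\ge2$. Bauer's one-step rule, on geometric blocks of length at least two, has the same properties under finite variance alone. If the prior need not decrease and the noise density has power tails of index at most $2b+2$, then no method is uniformly order optimal, and we find the exact order of the loss. For exponentially ill-posed problems and regular noise densities we determine the block length that the one-step rule needs.

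AMS classification scheme numbers: 65J22, 62G05, 60F10

## 1. Introduction

Let $A$ be a compact operator on a Hilbert space, and suppose that $x$ is to be recovered from $y^\delta=Ax+\delta\xi$. A regularization method supplies approximations $x_n^\delta$, one of which has to be selected. For worst-case noise this cannot be done without knowing $\delta$ [1, 2].

Bauer [3] proposed to judge such selections on average over a Gaussian prior. His minimum difference rule minimizes a weighted distance between consecutive regularized solutions. A constant weight gives quasi-optimality, and a second weight gives a rule between quasi-optimality and Lepskii's balancing principle. He proved order optimality for the minimizer of the expected criterion and conjectured it for the data-driven one [3, Conjecture 5.1]. He also observed that the second weight withstood heavy-tailed noise and violations of his equal behavior condition. Later experiments [4, 5] use a variant, the hardened balancing principle, which compares each solution with all finer ones.

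The closest result is due to Bauer and Reiß [4]. They prove the conjectured inequality for Gaussian noise when bias and variance are geometric along the cut-off points and the blocks between these points have sufficiently large effective dimension. They note that bounded, exponentially decaying noise densities can be treated in the same way. Further analyses of minimization rules are given in [6, 7]. A different approach imposes conditions on the realization of the noise [8], which hold almost surely in mildly ill-posed problems under moment assumptions [9]. We know of no necessary and sufficient conditions for mean square optimality of these rules under heavy tails.

We show how far the two observations of [3] extend. For i.i.d. normalized noise coefficients and a variance of order $\delta^2n^b$, $b>1$, there are three different moment conditions.

| Method | Priors | Order of the required moment |
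|---|---|---|
| Minimum difference with Bauer's second weight, geometric blocks of length $\ge2$ | power laws; all decreasing priors iff $b\ge2$ | $2$ |
| Hardened balancing, unrestricted look-ahead | the same | $2+\frac{4b}{b+2}$ |
| Best possible method | all, uniformly | $2+2b$ |

The second condition is necessary and sufficient for each individual noise law, and the risk is infinite when it fails. Thus the comparison with all finer solutions, which is meant to stabilize the rule, makes it more sensitive to outliers. The third condition is always sufficient, and it is necessary for densities with power tails. We also find the exact block lengths for which Conjecture 5.1 holds in the two standard settings, for a family of weights containing both of Bauer's choices.

The use of Gaussian small ball estimates against early stopping comes from [4]. Our treatment of outliers follows Fuk and Nagaev [10] and Baum and Katz [11]. The upper bound in Section 6 uses Lepskii's method [12, 13], and the lower bound is a constrained risk argument in the spirit of [14]. For direct regression, oracle inequalities under finitely many moments go back to Baraud [15].

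## 2. Prior Assumptions

### 2.1. Operator and error element

Let $Au_k=\sigma(k)u_k$ for an orthonormal basis $(u_k)$, with $\sigma(k)>0$. The noise coefficients are $\varepsilon(k)\xi_k$, where $\varepsilon(k)>0$ and the $\xi_k$ are i.i.d. with $\mathbb E\xi_1^2=1$. With $a_k=\langle x,u_k\rangle$ and $w=\varepsilon/\sigma$, the data are equivalent to
$$z_k=a_k+\delta w(k)\xi_k,\qquad k\ge1 .$$

### 2.2. The solution $x$

The $a_k\sim\mathcal N(0,\gamma(k)^2)$ are independent of each other and of the noise, with $\gamma\ge0$ and $\sum\gamma(k)^2<\infty$. The prior is *decreasing* if $\gamma$ is nonincreasing. It is a *power prior* if $\gamma(k)\asymp k^{-\mu}$ for some $\mu>1/2$. Here $\asymp$ means that the ratio lies between two positive constants.

### 2.3. Regularization

Put $x_n=\sum_{k\le n}a_ku_k$ and $x_n^\delta=\sum_{k\le n}z_ku_k$. Then
$$\|x_n^\delta-x\|^2=\|x-x_n\|^2+\delta^2S(n),\qquad S(n)=\sum_{k\le n}w(k)^2\xi_k^2. \tag{1}$$
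Define
$$\varrho(n)^2=\sum_{k\le n}w(k)^2,\qquad \varphi(n)^2=\sum_{k>n}\gamma(k)^2,\qquad R=\min_{n\ge1}\{\varphi(n)^2+\delta^2\varrho(n)^2\}.$$
The *risk* of a rule $\hat n$ is $\mathcal E(\hat n)=\mathbb E\|x^\delta_{\hat n}-x\|^2$. The rule is *order optimal* for a prior if $\sup_{\delta>0}\mathcal E(\hat n)/R<\infty$. The norms $\|A^p\cdot\|$ of [3] correspond to multiplying $\gamma$ and $w$ by $\sigma^p$.

### 2.4. Concentration

A concentration is a sequence of cut-off points $1\le l_1<l_2<\dots$. Write
$$B_j=\{l_j+1,\dots,l_{j+1}\},\qquad d_j=|B_j|,\qquad d=\min_j d_j,\qquad \varrho_j=\varrho(l_j).$$
We consider two settings.

- **(P)** $w(k)\asymp k^\nu$ with $\nu>0$, and $1<\inf l_{j+1}/l_j\le\sup l_{j+1}/l_j<\infty$. We put $b=2\nu+1$, so that $\varrho(n)^2\asymp n^b$.
- **(E)** $w(k)\asymp e^{\beta k}$ with $\beta>0$, and $l_j=dj$.

In both settings
$$d_jw(k)^2\asymp\varrho_j^2\quad(k\in B_j),\qquad\text{and hence}\qquad 1+c\le\varrho_{j+1}/\varrho_j\le C. \tag{2}$$

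### 2.5. Stopping strategies

Fix $0<\theta\le1$. In case of ties the smallest minimizer is taken.

**Definition 2.1 (Minimum difference)** *Let $H_j=\|x^\delta_{l_{j+1}}-x^\delta_{l_j}\|^2\varrho_j^{2\theta-2}$. If $\hat\jmath$ minimizes $H_j$ over $j\ge1$, put $n_{\rm diff}=l_{\hat\jmath}$.*

This is the rule of [3, Conjecture 5.1] with $\chi^2=\varrho^{2\theta-2}$. Quasi-optimality is $\theta=1$, and Bauer's second weight is $\theta=1/2$.

**Definition 2.2 (Hardened balancing)** *In setting (P) let*
$$F(n)=\sup_{m>n}\frac{\|x_m^\delta-x_n^\delta\|^2}{\varrho(m)^2},$$
*and let $n_{\rm hb}$ minimize $F(n)\varrho(n)^{2\theta}$ over $n\ge1$.*

For $\theta=1/2$ this is the hardened balancing principle as normalized in [5], without an upper limit on the indices. It needs no concentration. Neither rule uses $\delta$.

Positive constants $c,C$ may depend on $w$, $\theta$, the concentration and the law of $\xi_1$. Unless stated otherwise they do not depend on $\delta$ or on the prior. In statements about power priors or exponential priors they may also depend on that prior.

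## 3. First Considerations

### 3.1. Abbreviations

Let $J$ be the first $j\ge1$ with $\varphi(l_j)^2\le\delta^2\varrho_j^2$, and put $Q_0=\delta^2\varrho_J^{2\theta}$. In setting (P) we also use
$$\kappa=1-b(1-\theta),\qquad\kappa_\pm=\max(\pm\kappa,0),\qquad n_*=(R/\delta^2)^{1/b}.$$

**Lemma 3.1** *We have $R\asymp\delta^2\varrho_J^2$, and $\mathbb EH_j\le C\delta^2\varrho_j^{2\theta}$ for $j\ge J$. In setting (P), $n_*\asymp l_J$ and $Q_0\asymp R\,l_J^{\kappa-1}$. If in addition the prior is a power prior, then $R\ge cl_J^{1-2\mu}$, and $R\asymp l_J^{1-2\mu}$ when $J>1$.*

**Proof**
Clearly $R\le2\delta^2\varrho_J^2$. If $J=1$, the lower bound follows from $R\ge\delta^2\varrho(1)^2$. If $J>1$, then $\varphi(l_{J-1})^2>\delta^2\varrho_{J-1}^2$. Considering $n\le l_{J-1}$ and $n>l_{J-1}$ separately gives $R\ge\delta^2\varrho_{J-1}^2$, and (2) applies.

For $j\ge J$ we have $\mathbb EH_j\le(\varphi(l_J)^2+\delta^2\varrho_{j+1}^2)\varrho_j^{2\theta-2}$. The remaining claims follow from $\varrho_j^2\asymp l_j^b$, from $\varphi(n)^2\asymp n^{1-2\mu}$ and from the definition of $J$. ∎

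### 3.2. Small values of the criterion

**Lemma 3.2** *(a) If $g_j=\min_{k\in B_j}\gamma(k)^2>0$, then*
$$\mathbb P(H_j\le u)\le p_j(u)^{d_j/2},\qquad p_j(u)=\frac{e\,u\,\varrho_j^{2-2\theta}}{d_jg_j}.$$

*(b) In setting (P) there is $c_0>0$ with $\mathbb P(H_j\le c_0\delta^2\varrho_j^{2\theta})\le e^{-c_0d_j}$ for all $j$.*

*(c) In setting (E), if $\xi_1$ has a bounded density, then $\mathbb P(H_j\le u)\le C(u\delta^{-2}\varrho_j^{-2\theta})^{d/2}$.*

**Proof**
(a) Given the noise, $(z_k)_{k\in B_j}$ has a density bounded by $(2\pi g_j)^{-d_j/2}$. A ball of radius $\sqrt v$ in $\mathbb R^n$ has volume at most $(2\pi ev/n)^{n/2}$.

(b) Since $a_k$ is symmetric,
$$\mathbb P(|z_k|\ge\delta w(k)/2)\ge\pi_0:=\tfrac12\mathbb P(|\xi_1|\ge\tfrac12)>0.$$
By the binomial Chernoff bound, at least $\pi_0d_j/2$ of these independent events occur in $B_j$, except with probability $e^{-\pi_0d_j/8}$. Now use (2).

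(c) Given $x$, the density of $(z_k)_{k\in B_j}$ is at most $C(\delta\varrho_j)^{-d}$. ∎

In cases (b) and (c) the Borel–Cantelli lemma gives $H_j\to\infty$, so $n_{\rm diff}$ exists almost surely.

### 3.3. Stopping too early

The next lemma serves both rules. It needs only the first moment of the threshold $Q$.

**Lemma 3.3** *Let $Q\ge0$ be a function of $(a_k,\xi_k)_{k>l_J}$ with $\mathbb EQ\le CQ_0$. Let $\tau$ be the first $j<J$ with $H_j\le Q$, and $\tau=J$ if there is none.*

*(a) In setting (P) with $d\ge2$, every decreasing prior satisfies $\mathbb E\|x-x_{l_\tau}\|^2\le Cn_*^{\kappa_+}R$.*

*Moreover, $\mathbb E\|x-x_{l_\tau}\|^2\le CR$ in each of the following cases:*

*(b) setting (P), a power prior, and either $d\ge2$ or $b(1-\theta)\ge2\mu-1$;*

*(c) setting (E) with $d\ge3$, and either $\theta<1$ with a decreasing prior, or $\theta=1$ with $\gamma(k)\asymp e^{-\mu k}$, $\mu>0$.*

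**Proof**
If $\tau<J$, then
$$\sum_{k\in B_\tau}a_k^2\le2Q\varrho_J^{2-2\theta}+2\delta^2S(l_J).$$
The right side has expectation at most $CR$, and so has $\|x-x_{l_J}\|^2$. For $i<J$ the event $\{\tau<i\}$ is independent of the coefficients in $B_i$. Also $Q$ is independent of $H_j$ for $j<J$. Lemma 3.2(a), with $p_j=p_j(Q)$, therefore gives
$$\mathbb E\|x-x_{l_\tau}\|^2\le CR+\mathbb ET,\qquad T=\sum_{i<J}\sum_{k\in B_i}\gamma(k)^2\min\Big\{1,\sum_{j<i}p_j^{d_j/2}\Big\}.$$
Terms with $\gamma(k)=0$ are omitted. In estimating $T$ we may assume $Q>0$. In setting (P) we have $p_j\asymp Ql_j^{-\kappa}/g_j$.

*Case (a).* For $j<i$ and $k\in B_i$ we have $g_j\ge\gamma(k)^2$, so $p_j\le p:=CQk^{\kappa_-}/\gamma(k)^2$. If $p\le1/2$, then
$$\sum_jp^{d_j/2}\le p\sum_j2^{1-d_j/2}\le Cp.$$
If $p>1/2$, the minimum in $T$ is at most $2p$. Hence $T\le CQl_J^{1+\kappa_-}$, and Lemma 3.1 gives $\mathbb ET\le CR\,l_J^{\kappa_+}$.

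*Case (b).* Here
$$T\le C\sum_{j<J}l_j^{1-2\mu}\min\{1,p_j^{d_j/2}\},\qquad p_j\asymp Ql_j^{2\mu-\kappa},\qquad l_j^{1-2\mu}\le CQl_J^{1-\kappa}/p_j .$$
Since $2\mu>\kappa$ and $l_j$ grows geometrically, $\sum_j\min\{p_j^{-1},p_j^{1/2}\}\le C$ whatever the value of $Q$. So the blocks with $d_j\ge3$ together contribute at most $CQl_J^{1-\kappa}$. Each of the finitely many blocks with $d_j=2$ contributes at most the same amount. Its expectation is at most $CR$.

The finitely many blocks with $d_j=1$, if there are any, contribute at most $C\sqrt Q$. In that case $b(1-\theta)\ge2\mu-1$, so $Q_0\le CR\,l_J^{1-2\mu}\le CR^2$. Hence $\mathbb E\sqrt Q\le CR$.

*Case (c).* If $\theta<1$, the minimum in $T$ is at most $\sum_{j<i}p_j\le CQ\varrho_i^{2-2\theta}/\gamma(k)^2$. By (2), $T\le CQ\varrho_J^{2-2\theta}$. If $\theta=1$, then $p_j\asymp Q/g_j\asymp Qe^{2\mu dj}$, and
$$T\le C\sum_jg_j\min\{1,p_j^{3/2}\}\le CQ\sum_j\min\{p_j^{-1},p_j^{1/2}\}\le CQ.$$
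In both cases $\mathbb ET\le CR$. ∎

### 3.4. Large values of the noise

In setting (P) put
$$V_i=2^{-i}\sum_{2^i<k\le2^{i+1}}\xi_k^2,\qquad \overline V_j=\sup_{i\ge j}V_i\qquad(i,j\ge0).$$
By the strong law of large numbers, $V_i\to1$ almost surely. For $m>n\ge2^j$,
$$S(m)-S(n)\le C\sum_{i\ge j,\ 2^i<m}2^{bi}V_i\le C\varrho(m)^2\max_{i\ge j,\ 2^i<m}V_i. \tag{3}$$

**Lemma 3.4** *Let $\mathbb E|\xi_1|^{2r}<\infty$ with $1<r\le b+1$. For suitable constants put*
$$\psi(u)=C\big(\mathbb E[\xi_1^2;\,\xi_1^2>cu]+u^{-b-1}\big),\qquad\Psi(u)=\sum_{i\ge0}\psi(2^iu).$$
*Then, for $t\ge2$,*
$$\mathbb E[V_i;\,V_i>t]\le\psi(2^it),\qquad\mathbb E[\overline V_j;\,\overline V_j>t]\le\Psi(2^jt). \tag{4}$$
*Every sequence with $v_i\ge2$ and $v_{i+1}\ge2v_i$ satisfies*
$$\sum_iv_i^{r-1}\Psi(v_i)\le C. \tag{5}$$
*In particular $\Psi(u)\le Cu^{1-r}$ for $u\ge2$.*

**Proof**
We use the following consequence of Bennett's inequality [16, Theorem 2.9]. If $Y_k\in[0,y]$ are independent and $\sum\mathbb EY_k^2\le v$, then
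$$\mathbb P\Big(\sum(Y_k-\mathbb EY_k)\ge u\Big)\le\big(ev/(uy)\big)^{u/y}.$$
Let $n=2^i$ and $r'=\min(r,2)$, and choose $M$ with $M(r'-1)\ge b+2$. Take $u=nt/2$, $y=u/M$, $Y_k=\xi_k^2\mathbf 1\{\xi_k^2\le y\}$ and $v=ny^{2-r'}\mathbb E|\xi_1|^{2r'}$. Then $ev/(uy)\le C(nt)^{1-r'}$, and therefore
$$\mathbb P(V_i>t)\le n\,\mathbb P\big(\xi_1^2>nt/(2M)\big)+C(nt)^{-b-2}\qquad(t\ge2).$$
Insert this in $\mathbb E[V_i;V_i>t]=t\,\mathbb P(V_i>t)+\int_t^\infty\mathbb P(V_i>s)\,ds$ to obtain the first bound in (4). The second follows by summation.

By Fubini's theorem, $\int_1^\infty u^{r-2}\psi(u)\,du<\infty$. The same holds for $\Psi$, because $\sum_i2^{-i(r-1)}<\infty$. Since $\Psi$ is nonincreasing, integration over the non-overlapping intervals $[v_i/2,v_i]$ gives (5). ∎

## 4. The Minimum Difference Rule

In this section the noise need not have any moment beyond the second.

**Theorem 4.1 (Polynomial behavior)** *Assume setting (P).*

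*(a) For a power prior, $n_{\rm diff}$ is order optimal if and only if $d\ge2$ or $b(1-\theta)\ge2\mu-1$.*

*(b) If $d\ge2$, then $\mathcal E(n_{\rm diff})\le Cn_*^{\kappa_+}R$ for all decreasing priors and all $\delta$.*

*(c) If $\kappa>0$, there is a decreasing prior with $\gamma(k+1)\ge\gamma(k)/2>0$ such that*
$$\limsup_{\delta\to0}\frac{\mathcal E(n_{\rm diff})}{n_*^{\kappa'}R}=\infty\qquad\text{for all }0\le\kappa'<\kappa .$$

*In particular, the rule is order optimal for all decreasing priors if and only if $d\ge2$ and $\theta\le1-1/b$.*

**Theorem 4.2 (Exponential behavior)** *Assume setting (E). Let $\xi_1$ have a bounded density which is bounded away from zero near the origin.*

*(a) If $d\theta\le2$, then $\mathcal E(n_{\rm diff})=\infty$ for every prior and every $\delta$.*

*(b) Let $d\theta>2$. If $\theta<1$, then $\mathcal E(n_{\rm diff})\le CR$ for all decreasing priors. If $\theta=1$, this holds for $\gamma(k)\asymp e^{-\mu k}$, $\mu>0$.*

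We first prove the upper bounds and then give the three counterexamples.

### 4.1. Upper bounds

**Lemma 4.3** *In setting (P), and under the assumptions of Theorem 4.2 with $d\theta>2$, every prior satisfies $\delta^2\mathbb ES(n_{\rm diff})\le CR$.*

**Proof**
Fix an integer $m$ and let $Q'=\min_{J\le j<J+m}H_j$. The $H_j$ are independent, so Markov's inequality and Lemma 3.1 give
$$\mathbb P(Q'\ge tQ_0)\le Ct^{-m}\qquad(t>0). \tag{6}$$
For $i\ge J+m$, the event $\{\hat\jmath>i\}$ is contained in $G_i=\{H_j\le Q'\text{ for some }j>i\}$. This event does not involve the block $B_i$. Consequently
$$\mathbb ES(n_{\rm diff})\le\varrho_{J+m}^2+\sum_{i\ge J+m}\varrho_{i+1}^2\,\mathbb P(G_i). \tag{7}$$

*Case (P).* Take $m>1/\theta$. By Lemma 3.2(b) and (6),
$$\mathbb P(G_i)\le\sum_{j>i}e^{-c_0d_j}+C(\varrho_J/\varrho_i)^{2m\theta}.$$

*Case (E).* Take $m=d$. Then $\mathbb E(Q')^{d/2}\le CQ_0^{d/2}$. Lemma 3.2(c), applied conditionally on $Q'$, gives $\mathbb P(G_i)\le C(\varrho_J/\varrho_i)^{d\theta}$.

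In both cases the right side of (7) is at most $C\varrho_J^2$. ∎

Apply Lemma 3.3 with $Q=H_J$. Since $\hat\jmath\ge\tau$, we have $\|x-x_{n_{\rm diff}}\|\le\|x-x_{l_\tau}\|$. Together with (1) and Lemma 4.3, this proves all upper bounds in Theorems 4.1 and 4.2.

### 4.2. Lower bounds

**Proof of necessity in Theorem 4.1(a)**
Let $B_{j_0}=\{k_0\}$ and $b(1-\theta)<2\mu-1$. As $\delta\to0$ we have $J\to\infty$ and $Q_0\asymp l_J^{\kappa-2\mu}\to0$. For small fixed $\eta>0$, Lemma 3.2(a) and (b) give
$$\sum_{j}\mathbb P(H_j\le\eta Q_0)\le C\sqrt\eta\sum_{j<J}(l_j/l_J)^{\mu-\kappa/2}+\sum_{j\ge J}e^{-c_0d_j}\le C\sqrt\eta+o(1).$$
So for suitable $\eta$ and all small $\delta$ the event
$$\Omega=\{H_j>\eta Q_0\text{ for all }j\ne j_0\}\cap\{|a_{k_0+1}|\ge\gamma(k_0+1)/10\}$$
has probability at least $1/2$. It is independent of $z_{k_0}$.

The density of $z_{k_0}$ is bounded below on $[-1,1]$, uniformly in $\delta\le1$, because $a_{k_0}$ is Gaussian and $\mathbb P(|\xi_1|\le2)\ge3/4$. Hence $\mathbb P(H_{j_0}\le\eta Q_0)\ge c\sqrt{Q_0}$. When this event and $\Omega$ both occur, $\hat\jmath=j_0$ and the squared error is at least $a_{k_0+1}^2\ge c$. Thus
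$$\mathcal E(n_{\rm diff})/R\ge c\sqrt{Q_0}/R\ge c\,l_J^{(2\mu-1-b(1-\theta))/2}\to\infty .\qquad∎$$

**Proof of Theorem 4.1(c)**
Let $\mathcal I=\{2^{2^m}:m\ge0\}$ and $\gamma(1)=1$. Put $\gamma(k)=\gamma(k-1)/2$ if $k\in B_I$ for some $I\in\mathcal I$, and $\gamma(k)=\gamma(k-1)$ otherwise. Write $h_I=\gamma(l_I)^2$ for $I\in\mathcal I$.

The successor of $I$ in $\mathcal I$ is $I^2$, and $h_{I^2}=4^{-d_I}h_I$. Since $d_I$ grows exponentially in $I$, the numbers $4^{-d_I}l_{I^2}$ are bounded. Therefore
$$\sum_{l_I<k\le l_{I^2}}\gamma(k)^2\le h_I/3+h_{I^2}l_{I^2}\le Ch_I .$$
It follows that $\gamma$ is square summable and that $\varphi(l_I)^2\le Ch_I$.

Let $I\to\infty$ in $\mathcal I$ and put $i=\sqrt I+1$. Then $l_i=l_I^{o(1)}$, and $\gamma(k)^2=h_I$ for $l_i<k\le l_I$. Define $\delta$ by
$$\delta^2l_I^{b\theta}=h_Il_i^{1+\kappa}.$$
Then $\delta\to0$ and $R\le Ch_I+\delta^2\varrho_I^2\le C\delta^2l_I^b$, so $n_*\le Cl_I$. By Markov's inequality, with probability at least $3/4$,
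$$H_i\le C\big(h_Il_i^\kappa+\delta^2l_i^{b\theta}\big)=o(\delta^2l_I^{b\theta}). \tag{8}$$
With probability tending to one we also have $H_j\ge c\delta^2l_I^{b\theta}$ for all $j\ge I-1$, by Lemma 3.2(b), and $\sum_{k\in B_{I-1}}a_k^2\ge h_Id_{I-1}/2$. On the intersection of these events the rule discards $B_{I-1}$. Hence
$$\mathcal E(n_{\rm diff})\ge ch_Il_I\ge cR\,l_I^{\kappa}\,l_i^{-1-\kappa}=R\,l_I^{\kappa-o(1)}.\qquad∎$$

**Proof of Theorem 4.2(a)**
Here constants may depend on $\delta$ and on the prior. By Lemma 3.2(c) there is $\eta>0$ with $\sum_j\mathbb P(H_j\le\eta)\le1/4$ and $\mathbb P(|\xi_1|<\eta)\le1/4$. The event
$$\Omega_j=\{H_i>\eta\text{ for all }i\ne j\}\cap\{|\xi_{l_j}|\ge\eta\}$$
has probability at least $1/2$ and is independent of $H_j$.

Since $\gamma(k)/w(k)\to0$, the densities of $z_k/(\delta w(k))$ are uniformly bounded below on a fixed neighborhood of zero for large $k$. So $\mathbb P(H_j\le\eta)\ge c\varrho_j^{-d\theta}$ for large $j$. On the disjoint events $\Omega_j\cap\{H_j\le\eta\}$ we have $\hat\jmath=j$ and $S(l_j)\ge c\varrho_j^2$. The risk is therefore at least a tail of the series $c\sum_j\varrho_j^{2-d\theta}$, which diverges. ∎

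**Remark**
For quasi-optimality with power priors, the sufficient condition of [4, Example 3.6] asks for blocks of length at least three. The exact requirement is two. In setting (E), quasi-optimality needs $d\ge3$ and Bauer's second weight needs $d\ge5$. So Conjecture 5.1 of [3] does need the restriction on the concentration anticipated there, even for Gaussian noise.

## 5. Hardened Balancing

**Theorem 5.1** *Let $w(k)\asymp k^\nu$ with $\nu>0$, and put*
$$q_\theta=2+\frac{2b}{1+b\theta}.$$

*(a) If $\mathbb E|\xi_1|^{q_\theta}=\infty$, then $\mathcal E(n_{\rm hb})=\infty$ for every prior and every $\delta$.*

*(b) If $\mathbb E|\xi_1|^{q_\theta}<\infty$, then the risk is finite for every prior. The rule is order optimal for every power prior, and $\mathcal E(n_{\rm hb})\le Cn_*^{\kappa_+}R$ for all decreasing priors.*

*(c) Theorem 4.1(c) also holds for $n_{\rm hb}$.*

For the analysis we use the concentration $l_j=2^j$, which has $d=2$. Put
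$$X=\|x-x_{2^J}\|^2/(\delta^2\varrho_J^2).$$
This is a weighted sum of squared standard normal variables with total weight at most one. By Minkowski's inequality each of its moments is bounded uniformly in $\delta$ and the prior. Almost surely,
$$F(n)\ge c\delta^2\quad(n\ge1),\qquad F(2^j)\le C\delta^2\big(2^{-b(j-J)}X+\overline V_j\big)\quad(j\ge J). \tag{9}$$
For the first bound take $m=2^{i+1}\to\infty$, and use $z_k^2\ge\delta^2w(k)^2\xi_k^2/2-a_k^2$ together with $V_i\to1$. The second bound follows from (3). In particular $F$ is finite and $n_{\rm hb}$ exists. Note also that $F$ is nonincreasing.

### 5.1. One outlier

**Lemma 5.2** *There is a constant $\Gamma$ such that*
$$\mathcal E(n_{\rm hb})\ge c\delta^2\sum_{k\ge2^J}k^{b-1}\,\mathbb E\big[\xi_1^2;\ \xi_1^2\ge\Gamma k^{1+b\theta}\big]. \tag{10}$$

**Proof**
Let $k\ge2^J$. By (9), $F(k)\le C\delta^2(X+\overline V_0)$. So there is a constant $C_1$ such that $F(k)\le C_1\delta^2$ with probability at least $1/2$. This event is independent of $(a_k,\xi_k)$. Given $\xi_k$, the event $a_k\xi_k\ge0$ has probability at least $1/2$.

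Suppose that both events occur and that $\xi_k^2\ge\Gamma k^{1+b\theta}$. If $\Gamma$ is large enough, then for every $n<k$
$$F(n)\varrho(n)^{2\theta}\ge\frac{z_k^2}{\varrho(k)^2}\,\varrho(1)^{2\theta}\ge c\,\Gamma\delta^2k^{b\theta}>F(k)\varrho(k)^{2\theta}.$$
Hence $n_{\rm hb}\ge k$, and the term $\delta^2w(k)^2\xi_k^2$ occurs in (1). Take expectations and sum over $k$. ∎

**Proof of Theorem 5.1(a)**
Exchange sum and expectation in (10). For large $|\xi_1|$, the sum of $k^{b-1}$ over $2^J\le k\le(\xi_1^2/\Gamma)^{1/(1+b\theta)}$ is of order $|\xi_1|^{2b/(1+b\theta)}$. So the right side of (10) is infinite. ∎

**Remark**
Truncating the search at a power of $1/\delta$ does not remove the obstruction. Restrict the rule to $n\le N$ and $m\le N'$, where $N'\ge N$. The proof of Lemma 5.2 then gives (10) with $k\le N$.

Suppose that $\mathbb P(|\xi_1|>t)\ge ct^{-q}$ for $t\ge1$, with $2<q<q_\theta$, and that $N\ge2^{J+1}$. Then the risk is at least
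$$c\,\delta^2N^{(1+b\theta)(q_\theta-q)/2}.$$
For a power prior and small $\delta$ we have $2^J\asymp\delta^{-2/(2\mu-1+b)}$ and $R\asymp\delta^22^{bJ}$. So if $N\ge\delta^{-\eta}$ for some $\eta>0$, the truncated rule loses a power of $\delta$ for all sufficiently large $\mu$.

### 5.2. Several outliers

We now show that no combination of outliers requires a higher moment than a single one.

**Lemma 5.3** *If $\mathbb E|\xi_1|^{q_\theta}<\infty$, then $\delta^2\mathbb ES(n_{\rm hb})\le CR$ for every prior.*

**Proof**
We use Lemma 3.4 with $r=q_\theta/2$, so that $(r-1)(1+b\theta)=b$. By (3),
$$\mathbb ES(n_{\rm hb})\le C+C\sum_{i\ge0}2^{bi}\,\mathbb E[V_i;\ n_{\rm hb}>2^i]. \tag{11}$$
If $n_{\rm hb}>2^i$ and $J\le j\le i$, then minimality and (9) give
$$2^{-b(j-J)}X+\overline V_j\ge c_12^{b\theta(i-j)}. \tag{12}$$
Fix an integer $s\ge1$ with $c_12^{b\theta s}>4$. The terms of (11) with $i<J+s$ add up to at most $C2^{bJ}$.

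For $i\ge J+s$ put $t_i=2^{b\theta(i-s-J)}\ge1$. Suppose that $n_{\rm hb}>2^i$ and $X\le t_i$. Since $\theta\le1$, inequality (12) with $j=i-s$ gives $\overline V_{i-s}>2$. With $j=J$ it gives $\overline V_J>2t_i$. Thus $n_{\rm hb}>2^i$ implies one of the following events:

1. $X>t_i$;
2. $\overline V_{i-s}>2t_i$;
3. $\overline V_{i-s}>2$ and $\max_{j<i-s}V_j>2t_i$.

The first event is independent of $V_i$. The two conditions in the third are independent of each other. Put $v_i=2^{i-s+1}t_i$. Using $V_i\le\overline V_{i-s}$ and (4), we obtain
$$\begin{aligned}\mathbb E[V_i;\ n_{\rm hb}>2^i]&\le\mathbb P(X>t_i)+\Psi(v_i)+\Psi(2^{i-s+1})\frac{\Psi(2t_i)}{2t_i}\\&\le Ct_i^{-2/\theta}+\Psi(v_i)+Cv_i^{1-r}t_i^{-1}.\end{aligned}$$
Since $v_i\ge c\,2^{(1+b\theta)(i-J)}$, we have $2^{b(i-J)}\le Cv_i^{r-1}$. So the remaining terms of (11) add up to at most
$$C2^{bJ}\sum_{i\ge J+s}\Big(2^{-b(i-J)}+v_i^{r-1}\Psi(v_i)+t_i^{-1}\Big).$$
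By (5) this is at most $C2^{bJ}$, and Lemma 3.1 completes the proof. ∎

**Proof of Theorem 5.1(b)**
Finiteness follows from (1), Lemma 5.3 and $\|x-x_n\|\le\|x\|$.

For the bias, let $Q=C_2F(2^J)\varrho_J^{2\theta}$ with a large constant $C_2$. It depends only on the coordinates beyond $2^J$. Since $\mathbb E\overline V_0\le2+\Psi(2)$, (9) gives $\mathbb EQ\le CQ_0$. Let $\tau$ be as in Lemma 3.3.

Suppose that $n_{\rm hb}\le2^J$, and let $j\ge1$ be minimal with $n_{\rm hb}\le2^j$. Then $\varrho(n_{\rm hb})\asymp\varrho_j\asymp\varrho_{j+1}$. By minimality of $n_{\rm hb}$ and the choice of $C_2$,
$$\|x^\delta_{2^{j+1}}-x^\delta_{n_{\rm hb}}\|^2\le F(n_{\rm hb})\varrho_{j+1}^2\le Q\varrho_j^{2-2\theta}.$$
This gives $H_j\le Q$, and hence $\tau\le j$. It also bounds the sum of $z_k^2$ over $n_{\rm hb}<k\le2^j$. Therefore
$$\|x-x_{n_{\rm hb}}\|^2\le\|x-x_{l_\tau}\|^2+2Q\varrho_J^{2-2\theta}+2\delta^2S(2^J).$$
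The same inequality is trivial if $n_{\rm hb}>2^J$. The last two terms have expectation at most $CR$, and Lemma 3.3(a) and (b) bound the first. ∎

**Proof of Theorem 5.1(c)**
Use the prior, the indices $i<I$ and the noise levels from the proof of Theorem 4.1(c), with $l_j=2^j$. Since $b>1$,
$$\mathbb E\sup_{m>l_i}\frac{\|x_m-x_{l_i}\|^2}{\varrho(m)^2}\le C\sum_{j\ge i}h_I2^{(1-b)j}\le Ch_Il_i^{1-b}.$$
Together with (3) and $\overline V_0<\infty$, this shows that $F(l_i)\varrho_i^{2\theta}$ satisfies the bound (8) with probability at least $3/4$. By (9), the criterion is at least $c\delta^2l_I^{b\theta}$ for all $n\ge l_{I-1}$. So $B_{I-1}$ is discarded, and the proof ends as before. ∎

## 6. Arbitrary Methods

By Theorem 4.1 with $\theta=1-1/b$, finite variance suffices for one rule to be order optimal uniformly over all decreasing priors. We now determine what is lost without monotonicity. Put
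$$\mathcal K(\delta)=\inf_{\hat x}\ \sup_{\sum\gamma(k)^2\le1}\frac{\mathbb E\|\hat x-x\|^2}{R}.$$
The infimum runs over all measurable estimators. They may use $\delta$, $w$ and the law of the noise.

**Theorem 6.1** *Let $w(k)\asymp k^\nu$ with $\nu>0$.*

*(a) If $\mathbb E|\xi_1|^{2b+2}<\infty$, then $\mathcal K$ is bounded.*

*(b) Let $\xi_1$ have a density $f(t)\asymp(1+|t|)^{-q-1}$ with $2<q\le2b+2$. Then, as $\delta\to0$,*
$$\mathcal K(\delta)\asymp\begin{cases}\delta^{-\frac{2(2b+2-q)}{2b+2+q(b-1)}},&q<2b+2,\\[4pt] \big(\log\frac1\delta\big)^{2/q},&q=2b+2.\end{cases} \tag{13}$$

**Proof**
*Lower bound.* Suppose that $\hat x$ has risk at most $KR$ for all priors in the supremum. Since the rates in (13) tend to infinity, we may assume $K\ge1$. Since they are $o(1/\delta)$, we may also assume $K\le1/\delta$.

Choose $C_3\ge1$ with $\varrho(k)^2\le C_3kw(k)^2$ for all $k$. Given $k$, put $v=100C_3Kk$. Consider the prior with $\gamma(k)^2=\delta^2w(k)^2v$ and all other variances zero. It is admissible for $k\le N_0:=c(\delta^2K)^{-1/b}$, and it has $R\le\delta^2\varrho(k)^2$.

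Let $\alpha$, $\hat\alpha$ and $\zeta$ denote $a_k$, $\langle\hat x,u_k\rangle$ and $z_k$, each divided by $\delta w(k)$. Then $\alpha\sim\mathcal N(0,v)$ and $\mathbb E(\hat\alpha-\alpha)^2\le v/100$. We have
$$\mathbb P(\sqrt v\le|\alpha|\le2\sqrt v)\ge0.27,\qquad\mathbb P(|\hat\alpha-\alpha|>\sqrt v/2)\le0.04,\qquad\mathbb P(|\xi_k|>\sqrt v)\le0.01 .$$
So the event $G=\{|\hat\alpha|\ge\sqrt v/2,\ |\zeta|\le3\sqrt v\}$, which depends only on the data, has probability at least $1/5$.

Compare this with the prior $\gamma\equiv0$, denoted by the subscript $0$. The other coordinates are independent of $\zeta$ and have the same law under both priors. Under the first prior, the density of $\zeta$ is at most $v^{-1/2}$. Under the zero prior, it is at least $cv^{-(q+1)/2}$ on $[-3\sqrt v,3\sqrt v]$. Hence $\mathbb P_0(G)\ge cv^{-q/2}$, and
$$\mathbb E_0\langle\hat x,u_k\rangle^2\ge c\,\delta^2k^{b-1}(Kk)^{1-q/2}.$$
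The zero prior has $R=\delta^2w(1)^2$. Summing over $k$ gives
$$K^{q/2}\ge c\sum_{k\le N_0}k^{b-q/2},\qquad N_0\ge c\,\delta^{-1/b}.$$
For $q=2b+2$ the sum is at least $c\log(1/\delta)$. For $q<2b+2$ it is at least $c(\delta^2K)^{-(b+1-q/2)/b}$. Solving for $K$ proves the lower bound in (13).

*Upper bound.* Let $K\ge2$ and $N\in\mathbb N\cup\{\infty\}$. Let $\hat n$ be the first $n\le N$ such that
$$\|x_m^\delta-x_n^\delta\|^2\le C_4K\delta^2\varrho(m)^2\qquad\text{for all }n<m\le N. \tag{14}$$
Let $n_x$ be the first $n\ge1$ with $\|x-x_n\|^2\le\delta^2\varrho(n)^2$. As in Lemma 3.1,
$$\delta^2\varrho(n_x)^2\le C\min_n\{\|x-x_n\|^2+\delta^2\varrho(n)^2\},$$
so $\delta^2\mathbb E\varrho(n_x)^2\le CR$.

Let $I$ be the last $i$ with $2^i<N$ and $V_i>K$, and $I=-1$ if there is none. It is finite almost surely. Put $n'=\min\{N,\max(n_x,2^{I+1})\}$. If $C_4$ is large enough, (3) shows that $n'$ satisfies (14). Hence $\hat n\le n'$ and
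$$\|x^\delta_{\hat n}-x\|^2\le2C_4K\delta^2\varrho(n')^2+2\|x-x_{n'}\|^2+2\delta^2S(n').$$

Put $W=\sum_{2^i<N}2^{bi}V_i\mathbf 1\{V_i>K\}$. Then $K2^{bI}\le K+W$, and (3) gives
$$K\varrho(2^{I+1})^2+S(2^{I+1})\le C(K+\xi_1^2+W).$$
Since $n_x$ is independent of the noise, (4) now yields
$$\mathcal E(\hat n)\le CKR+2\varphi(N)^2+C\delta^2\sum_{2^i<N}2^{bi}\psi(2^iK), \tag{15}$$
where $\varphi(\infty)=0$. Recall that $\delta^2\le CR$.

For (a), take $K=2$ and $N=\infty$. The series in (15) converges by (5) with $r=b+1$.

For (b), let $K$ be the right side of (13) and $N=\lceil(\delta^2K)^{-1/b}\rceil$. If the minimum defining $R$ is attained at some $n\le N$, then $\varphi(N)^2\le R$. Otherwise $R\ge\delta^2\varrho(N)^2\ge c/K$, and $\varphi(N)^2\le1\le CKR$.

Lemma 3.4 applies with any $r\in(1,q/2)$, and the assumed density gives $\psi(u)\le Cu^{1-q/2}$ for $u\ge1$. The sum in (15) is therefore at most
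$$CK^{1-q/2}\sum_{2^i<N}2^{i(b+1-q/2)}\le CK,$$
by the choice of $K$ and $N$. ∎

## 7. Conclusion

The test problem of [3] has $\sigma(k)=k^{-3}$, so $b=7$ for white noise. Theorem 4.1 accounts for both observations made there. On geometric blocks of length at least two, the weight $\chi^2=\varrho^{-1}$ is order optimal for every decreasing prior and every noise law of finite variance. Quasi-optimality fails for some decreasing priors.

Both observations have exact limits. The same weight fails for some decreasing prior as soon as $\nu<1/2$. Hardened balancing needs $46/9$ moments for the operator above, so its risk is infinite for Student noise with five degrees of freedom and of optimal order with six. Without monotonicity of the prior, no method is uniformly order optimal for this operator under Student noise with sixteen degrees of freedom.

These results concern the mean squared error, and the proofs use independence of the noise coefficients in the singular basis. We have not treated dependent noise, or the two rules combined with Tikhonov regularization.

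## References

[1] Bakushinskii A. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. USSR Comput Math Math Phys 1984;24(4):181–182.

[2] Engl H, Hanke M, Neubauer A. Regularization of Inverse Problems. Dordrecht: Kluwer; 1996.

[3] Bauer F. Some considerations concerning regularization and parameter choice algorithms. Inverse Problems 2007;23(2):837–858. Statements are cited from Preprint 2006-20, Institut für Numerische und Angewandte Mathematik, Göttingen.

[4] Bauer F, Reiß M. Regularization independent of the noise level: an analysis of quasi-optimality. Inverse Problems 2008;24(5):055009. Statements are cited from arXiv:0710.1045.

[5] Bauer F, Lukas M. Comparing parameter choice methods for regularization of ill-posed problems. Math Comput Simulation 2011;81(9):1795–1841.

[6] Bauer F, Kindermann S. The quasi-optimality criterion for classical inverse problems. Inverse Problems 2008;24(3):035002.

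[7] Bauer F, Mathé P. Parameter choice methods using minimization schemes. J Complexity 2011;27(1):68–85.

[8] Kindermann S, Neubauer A. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. Inverse Probl Imaging 2008;2(2):291–299.

[9] Kindermann S, Pereverzyev S Jr, Pilipenko A. The quasi-optimality criterion in the linear functional strategy. Inverse Problems 2018;34(7):075001.

[10] Fuk D, Nagaev S. Probability inequalities for sums of independent random variables. Theory Probab Appl 1971;16(4):643–660.

[11] Baum L, Katz M. Convergence rates in the law of large numbers. Trans Amer Math Soc 1965;120:108–123.

[12] Lepskii O. On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl 1990;35(3):454–466.

[13] Bauer F, Pereverzev S. Regularization without preliminary knowledge of smoothness and error behaviour. European J Appl Math 2005;16(3):303–317.

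[14] Brown L, Low M. A constrained risk inequality with applications to nonparametric functional estimation. Ann Statist 1996;24(6):2524–2535.

[15] Baraud Y. Model selection for regression on a fixed design. Probab Theory Related Fields 2000;117(4):467–493.

[16] Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford: Oxford University Press; 2013.
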